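# THE OPTIMAL LOGARITHMIC EXPONENT OF EXACT PENALTY PARAMETERS FOR CONVEX–CONCAVE MULTIOBJECTIVE FRACTIONAL PROGRAMS AT TYPICAL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $p$ convex–concave ratios with values in $[0,1]$ under convex inequality, affine equality and convex abstract constraints. The ratios share $d$ denominators with values in $[1,\kappa]$. No constraint qualification is assumed. For all but a prescribed fraction of the right-hand sides in a given cube, one penalty parameter of order $(\log\kappa)^{\alpha}$, $\alpha=\min\{d,(p+d)/2-1\}$, preserves all ε-Pareto solutions and bounds all normalized KKT multipliers. Linear fractional examples show that the exponent cannot be lowered for any $p$ and $d$. We determine the growth in $\kappa$ up to a constant factor when $p=d$, where it is $(\log\kappa)^{p-1}$, and when $p\ge d+3$. In the other two cases our bounds differ by a power of $\log\log\kappa$.

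2020 *Mathematics Subject Classification.* 90C32, 90C29, 90C31.

*Key words and phrases.* Fractional programming; ε-Pareto solutions; exact penalty functions; lower bounds.

## 1. Introduction

A penalty function is useful only if its parameter can be kept to a reasonable size. This is harder to achieve in vector optimization, where one parameter has to serve a whole set of solutions.

Gupta, Shiraishi and Yokoyama [10], continuing [12, 18], take the parameter from approximate solutions of $p$ scalar dual problems. They show that an ε-Pareto solution is a $(\beta+3\varepsilon)$-Pareto solution of the penalized problem. From this they derive approximate Karush–Kuhn–Tucker (KKT) conditions for fractional programs, at points that may violate the constraints by $\sqrt\varepsilon$. The loss $\beta$ does not tend to zero with $\varepsilon$, and the parameters have no a priori bound. We ask how large the parameter must be if $\beta$ is to be removed and a small shift of the constraints is allowed.

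For one objective, Clarke [6] proved calmness at almost every right-hand side of the inequality constraints, and Burke [4] identified calmness with exact penalization. Generic constraint qualifications are studied in [2, 15]. These results give finiteness rather than size. For vector penalties see [11, 16, 17], and for the Lipschitz modulus of a linear Pareto front see [5]. For ratios whose denominators range over $[1,\kappa]$, the only a priori estimate we know is Slater's. It is linear in $\kappa$, and this order is attained at some right-hand sides (Remark 2.1).

We show that, for convex–concave ratios with values in $[0,1]$ and convex constraints, the size at most right-hand sides is polylogarithmic in $\kappa$. Suppose that the $p$ ratios use $d$ denominators, of which $d_1$ are used only once. Put $L=1+\log\kappa$, $\ell=1+\log L$ and

$$
\Lambda=\begin{cases}L^{p-1}&\text{if } p=d,\\ L^{d-1/2}&\text{if } p=d+1,\\ L^{d}/\ell^{\,d_1}&\text{if } p\ge d+2.\end{cases}\tag{1.1}
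$$

For fixed $p$ and a fixed number of constraints, a parameter of order $\Lambda/\delta$ is exact for most right-hand sides in any cube of side $\delta$. Conversely, for large $\kappa$ we construct linear fractional programs that need a parameter of this order at *every* right-hand side in an interval of length $\delta$. The lower bound loses a factor of at most $\ell^{\,d+2}$ when $p-d\in\{1,2\}$, and only a constant factor otherwise.

Section 2 fixes the setting. Section 3 proves the upper bound, and Section 4 constructs the examples.

## 2. Preliminaries

For $b\in\mathbb R^{m+k}$, with $m+k\ge1$, we study

$$
(\mathrm{FP})_b\qquad\text{Minimize}\quad \phi(x)=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to}\quad x\in S_b,
$$

where

$$
S_b=\{x\in C:\ h_r(x)\le b_r\ (r\le m),\ \ h_r(x)=b_r\ (m<r\le m+k)\}.
$$

The following assumptions are always in force.

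- **(A1)** $C\subset\mathbb R^n$ is nonempty, closed and convex. The functions $f_i,-g_i,h_r:\mathbb R^n\to\mathbb R$ are convex, and $h_r$ is affine for $r>m$.
- **(A2)** $1\le g_i\le\kappa$ and $0\le f_i\le g_i$ on $C$.
- **(A3)** The set $\{1,\dots,p\}$ is partitioned into nonempty classes $I_1,\dots,I_d$, and $g_i=G_j$ for $i\in I_j$. Exactly $d_1$ classes are singletons.

For $d=p$, assumption (A3) imposes nothing.

We write $h=(h_1,\dots,h_{m+k})$ and $\mathbf 1=(1,\dots,1)$. Unit coordinate vectors are denoted by $e_i$, the Euclidean norm by $\|\cdot\|$, and Lebesgue measure by $\operatorname{meas}$. Vector inequalities, including strict ones, are componentwise. The letters $c$ and $A$ denote positive constants that depend only on $p$. The set $\mathcal D=\{b:S_b\ne\emptyset\}$ is convex by (A1).

For $\rho>0$ the penalized problem is

$$
(\mathrm{UP})_b\qquad\text{Minimize}\quad\sigma(x)=\phi(x)+\rho P_b(x)\mathbf 1\quad\text{over } x\in C,
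$$

where

$$
P_b(x)=\sum_{r\le m}\max(0,h_r(x)-b_r)+\sum_{r>m}|h_r(x)-b_r|.
$$

This is the penalty of [10, Section 2], restricted to $C$. For $\mu\in\mathbb R^m_+\times\mathbb R^k$ we have

$$
\langle\mu,h(x)-b\rangle\le\|\mu\|_\infty P_b(x).\tag{2.1}
$$

**Definition 2.1.** Let $\varepsilon\in\mathbb R^p_+$. A point $\bar x\in S_b$ is an *ε-Pareto solution* of $(\mathrm{FP})_b$ if no $x\in S_b$ has $\phi(x)\le\phi(\bar x)-\varepsilon$ with strict inequality in some component. For $(\mathrm{UP})_b$, replace $S_b$ and $\phi$ by $C$ and $\sigma$. A *Pareto solution* is a $0$-Pareto solution.

**Definition 2.2.** A pair $(\lambda,\mu)\in\mathbb R^p_+\times(\mathbb R^m_+\times\mathbb R^k)$ *supports* $v\in\mathbb R^p_+$ at $b$ if

$$
\sum_{i=1}^p\lambda_i\big(f_i(x)-v_ig_i(x)\big)+\langle\mu,h(x)-b\rangle\ge0\qquad\text{for all }x\in C.\tag{2.2}
$$

**Definition 2.3.** A *normalized multiplier* at $\bar x\in S_b$ is a pair that supports $\bar v=\phi(\bar x)$ at $b$ and satisfies $\sum_i\lambda_ig_i(\bar x)=1$.

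By convexity, supporting $\bar v$ is equivalent to complementary slackness together with the KKT inclusion in the parametric form of [7, 10]:

$$
0\in\sum_i\lambda_i\partial(f_i-\bar v_ig_i)(\bar x)+\sum_r\mu_r\partial h_r(\bar x)+N_C(\bar x).
$$

The normalization says that the weights $\lambda_ig_i(\bar x)$ of the ratios sum to one. It makes $\mu$ invariant under a common rescaling of a numerator and its denominator.

Let $\Omega$ consist of the $m+2k$ vectors $e_r$ $(r\le m)$ and $\pm e_r$ $(r>m)$. For each $\mu\in\mathbb R^m_+\times\mathbb R^k$, some $\omega\in\Omega$ satisfies $\langle\mu,\omega\rangle=\|\mu\|_\infty$.

**Remark 2.1.** Suppose that $b-\delta\omega\in\mathcal D$ for all $\omega\in\Omega$. Inserting a point of $S_{b-\delta\omega}$ in (2.2) gives Slater's estimate $\|\mu\|_\infty\le\kappa/\delta$ for normalized multipliers.

The order $\kappa$ does occur. Take $p=1$, $C=[0,1]$, $f(x)=\kappa(1-x)$, $g(x)=f(x)+x$ and the constraint $x\le b$. For $0<b<1$ the multiplier is $\kappa/g(b)^2$, which tends to $\kappa$ as $b\to1$. A bound of smaller order must therefore exclude some right-hand sides.

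## 3. Estimation of Penalty Parameters

We first record a standard separation argument.

**Lemma 3.1.** *Let $b\in\operatorname{int}\mathcal D$ and $v\ge0$. If no $x\in S_b$ has $\phi(x)<v$, then some pair with $\lambda\neq0$ supports $v$ at $b$.*

*Proof.* The convex functions $f_i-v_ig_i$ are never simultaneously negative on the convex set $S_b$. By the theorem of the alternative [9], there is a nonzero $\lambda\ge0$ such that $F=\sum_i\lambda_i(f_i-v_ig_i)$ is nonnegative on $S_b$.

The function $V(b')=\inf_{S_{b'}}F$ is convex, and it is finite on $\mathcal D$ by (A2). It therefore has a subgradient $-\mu$ at $b$. Since $V$ is nonincreasing in its first $m$ arguments, $\mu_r\ge0$ for $r\le m$. Finally, for $x\in C$,

$$
F(x)\ge V(h(x))\ge V(b)-\langle\mu,h(x)-b\rangle\ge-\langle\mu,h(x)-b\rangle.\qquad\square
$$

Fix $\rho>0$. For $\omega\in\Omega$, let $E(\omega)$ be the set of $b$ for which there are $x\in C$ and a pair $(\lambda,\mu)$ supporting $\phi(x)+\rho P_b(x)\mathbf 1$ at $b$, with

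$$
\rho P_b(x)\le1,\qquad\sum_i\lambda_ig_i(x)=1,\qquad\langle\mu,\omega\rangle=\|\mu\|_\infty\ge\rho.\tag{3.1}
$$

These conditions define a closed set of quadruples $(b,x,\lambda,\mu)$. Hence $E(\omega)$ is a countable union of compact sets.

The next proposition is the main estimate. Its proof uses spherical caps in the manner of Dudley [8] and a logarithmic grid as in [14]. The key step is to pass from the ratios to the functions

$$
\psi_i=\phi_i+L^{-1}\log g_i,
$$

which map $C$ into $[0,2]$.

**Proposition 3.1.** *For every $b^0\in\mathbb R^{m+k}$ and $\omega\in\Omega$, the set $\mathcal T=\{t\in\mathbb R:b^0+t\omega\in E(\omega)\}$ satisfies*

$$
\operatorname{meas}\mathcal T\le\frac A\rho\min\Big\{L^{(p+d)/2-1},\ \frac{L^d}{\ell^{\,d_1}}\Big\}\le\frac{A\Lambda}\rho .
$$

*Proof.* For $t\in\mathcal T$ choose $x_t,\lambda^t,\mu^t$ as in (3.1), and put $s_t=P_{b^0+t\omega}(x_t)$, so that $s_t\le1/\rho$. Let $\pi^{t,j}$ be the probability vector on $I_j$ proportional to $(\lambda^t_i)_{i\in I_j}$, chosen arbitrarily if these entries all vanish. The numbers $\theta_j=G_j(x_t)\sum_{i\in I_j}\lambda_i^t$ are nonnegative and sum to one.

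*Step 1: comparison of two right-hand sides.* Let $t,t'\in\mathcal T$ with $\Delta:=\rho(t-t'-s_{t'})>0$. Put

$$
X_j=\langle\pi^{t,j},\phi_{I_j}(x_{t'})-\phi_{I_j}(x_t)\rangle-\rho s_t,
$$

and note that $X_j\le1$. Insert $x_{t'}$ in the inequality (2.2) belonging to $t$. By (2.1) and (3.1),

$$
\sum_j\theta_j\frac{G_j(x_{t'})}{G_j(x_t)}X_j\ \ge\ \langle\mu^t,b^0+t\omega-h(x_{t'})\rangle\ \ge\ \|\mu^t\|_\infty(t-t'-s_{t'})\ \ge\ \Delta .
$$

Hence there is a class $j$ with $X_j>0$ and

$$
\frac{G_j(x_{t'})}{G_j(x_t)}\ge\frac\Delta{X_j}\ge\Delta.\tag{3.2}
$$

Since $LX_j-\log(LX_j)\ge1$, the same class satisfies

$$
\langle\pi^{t,j},\psi_{I_j}(x_{t'})-\psi_{I_j}(x_t)\rangle\ \ge\ \rho s_t+X_j+\frac1L\log\frac\Delta{X_j}\ \ge\ \rho s_t+\frac{1+\log(L\Delta)}L.\tag{3.3}
$$

*Step 2: the first bound.* Put $a_t=\rho s_t+1/L\in[1/L,2]$. The open interval

$$
\Big(t-\frac1{\rho L},\ t+s_t+\frac1{\rho L}\Big)
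$$

contains $t$ and has length at most $2a_t/\rho$. Let $\mathcal T_0\subset\mathcal T$ be compact. By the finite Vitali covering lemma, there is a finite set $\mathcal F\subset\mathcal T_0$ whose intervals are disjoint and for which

$$
\operatorname{meas}\mathcal T_0\le\frac6\rho\sum_{t\in\mathcal F}a_t.\tag{3.4}
$$

For $t\in\mathcal F$ put $\nu^{t,j}=\pi^{t,j}/\|\pi^{t,j}\|$ and

$$
U_t=\psi(x_t)+\prod_{j=1}^d\big\{\zeta\in\mathbb R^{I_j}:\ \|\zeta\|\le1,\ \langle\nu^{t,j},\zeta\rangle<a_t-1\big\}\ \subset\ [-1,3]^p.
$$

These sets are pairwise disjoint. Indeed, if $t'<t$ belong to $\mathcal F$, then $\Delta\ge1/L$. Since $\|\pi^{t,j}\|\le1$, inequality (3.3) gives a class $j$ with

$$
\langle\nu^{t,j},\psi_{I_j}(x_{t'})-\psi_{I_j}(x_t)\rangle\ge a_t.
$$

The function $w\mapsto\langle\nu^{t,j},w_{I_j}-\psi_{I_j}(x_t)\rangle$ is then at least $a_t-1$ on $U_{t'}$ and less than $a_t-1$ on $U_t$.

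A cap of height $a\le2$ in the unit ball of $\mathbb R^{I_j}$ contains a cone of height $a/2$ and base radius $\sqrt{a/2}$. Its volume is thus at least $c\,a^{(|I_j|+1)/2}$. Multiplying over the classes and using disjointness, we get

$$
\sum_{t\in\mathcal F}a_t^{(p+d)/2}\le A.
$$

Since $a_t\ge1/L$, it follows that $\sum_{t\in\mathcal F}a_t\le AL^{(p+d)/2-1}$. Now (3.4) and inner regularity give the first bound.

*Step 3: the second bound.* Label each $t\in\mathcal T$ by $d$ integers, one for each class. Use $\lfloor L\psi_i(x_t)/\ell\rfloor$ for a singleton class $\{i\}$, and $\lfloor\log G_j(x_t)\rfloor$ for any other class $I_j$. There are at most $(3L/\ell)^{d_1}L^{d-d_1}$ labels.

If $t-t'\ge4/\rho$, then $\Delta\ge3$. The class found in Step 1 then gives $t$ and $t'$ different labels, by (3.3) if it is a singleton and by (3.2) otherwise. So the points with a given label lie in an interval of length $4/\rho$. This proves the second bound. □

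**Theorem 3.1.** *Assume (A1)–(A3). Let $\rho>0$, and let $Q\subset\mathbb R^{m+k}$ be an axis-parallel cube of side $\delta$. There is a set $E\subset Q$ with*

$$
\frac{\operatorname{meas}E}{\operatorname{meas}Q}\le\frac{A(m+2k)\Lambda}{\rho\,\delta}
$$

*such that the following hold whenever $b\in Q\setminus E$ and $S_b\neq\emptyset$.*

*(a) The problems $(\mathrm{FP})_b$ and $(\mathrm{UP})_b$ have the same Pareto solutions. For every $\varepsilon\ge0$, each ε-Pareto solution of $(\mathrm{FP})_b$ is an ε-Pareto solution of $(\mathrm{UP})_b$.*

*(b) Every Pareto solution of $(\mathrm{FP})_b$ has a normalized multiplier. Every normalized multiplier at every feasible point satisfies $\|\mu\|_\infty<\rho$.*

*Proof.* Let $E$ be the part of $Q$ covered by the boundary of $\mathcal D$ and the sets $E(\omega)$, $\omega\in\Omega$. The boundary of a convex set is null, so Proposition 3.1 and Fubini's theorem give the measure estimate. Let $b\in Q\setminus E$ with $S_b\ne\emptyset$. Then $b\in\operatorname{int}\mathcal D$.

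We claim that for each $x\in C\setminus S_b$ there is $x'\in S_b$ with $\phi(x')<\sigma(x)$. Suppose that this fails for some $x$. Then $\rho P_b(x)\le1$, since otherwise any feasible $x'$ would do. By Lemma 3.1 some pair supports $\sigma(x)$, and we scale it so that $\sum_i\lambda_ig_i(x)=1$. Evaluating (2.2) at $x$ gives

$$
\rho P_b(x)\le\langle\mu,h(x)-b\rangle\le\|\mu\|_\infty P_b(x).
$$

As $P_b(x)>0$, we obtain $\|\mu\|_\infty\ge\rho$. Thus $b$ lies in some $E(\omega)$, a contradiction. Since $\sigma=\phi$ on $S_b$, the claim implies (a).

In (b), existence follows from Lemma 3.1 with $v=\phi(\bar x)$. A normalized multiplier at $\bar x$ with $\|\mu\|_\infty\ge\rho$ would satisfy (3.1) with $x=\bar x$, which is again impossible. □

Relaxing all constraints by the same amount, as is done in [10, Theorem 4.1], removes the dependence on their number.

**Corollary 3.1.** *Assume (A1)–(A3), $S_0\ne\emptyset$ and $\delta>0$. Replace the functional constraints by*

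$$
\max\{h_1,\dots,h_m,|h_{m+1}|,\dots,|h_{m+k}|\}\le t.
$$

*With $\rho=2A\Lambda/\delta$, conclusions (a) and (b) hold for all $t$ in a subset of $[0,\delta]$ of measure at least $\delta/2$.*

*Proof.* Apply Theorem 3.1 to this single convex inequality. □

## 4. Lower Bounds

In this section $m=1$, $k=0$, and the right-hand side is written $t$. The set $C$ will be the convex hull of many short segments, along each of which all the ratios decrease rapidly as $h$ increases. The difficulty is to prevent convex combinations of other segments from dominating a given one.

Put $q=p-d$, and renumber the objectives so that each class contains exactly one index greater than $q$. Consider a sequence

$$
(\gamma^a,z^a)\in[0,L-1]^d\times[0,\sqrt L]^q,\qquad a=0,\dots,M,\quad M\ge1.
$$

Let $D_j(a,a')$ be the largest of the numbers $|z^a_i-z^{a'}_i|$ with $i\in I_j$ and $i\le q$. For a singleton class set $D_j=0$. Define

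$$
\Theta_j(a,a')=\exp(\gamma_j^{a'}-\gamma_j^a)\,\big(\gamma_j^{a'}-\gamma_j^a-1+5d\,D_j(a,a')^2\big).
$$

We call the sequence *admissible* if

$$
\max_j\Theta_j(a,a')\ge4d(a-a')\qquad\text{whenever }a'<a.\tag{4.1}
$$

**Lemma 4.1.** *Given an admissible sequence, put $R=11dp^4L$ and $W=2M/R$. There are a polytope $C\subset\mathbb R^{p+d+1}$ and linear functions $f_i,g_i,h$ satisfying (A1)–(A3), with $S_0\neq\emptyset$, that have the following properties.*

*(i) For every $t\in[0,1]$ and every $\rho\le W/3$, some Pareto solution of $(\mathrm{UP})_t$ is infeasible for $(\mathrm{FP})_t$.*

*(ii) For $t$ in a subset of $[0,1]$ of measure $1/2$, the problem $(\mathrm{FP})_t$ has a Pareto solution at which normalized multipliers exist and all of them have $\mu=W$.*

*(iii) For $t$ in a subset of $[0,1]$ of measure $1/4$ and every $\rho\le W/3$, some Pareto solution of $(\mathrm{FP})_t$ is not a $(3R)^{-1}\mathbf 1$-Pareto solution of $(\mathrm{UP})_t$.*

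*Proof.* Since $(s-1)\exp s\ge-1$ for all real $s$, we always have $\Theta_j\ge-1$. Together with (4.1), this gives

$$
\frac1d\sum_j\Theta_j(a,a')\ge2(a-a')+1\qquad\text{for all }a\ne a'.\tag{4.2}
$$

Let $\pi^{a,j}$ be the probability vector on $I_j$ whose entries with $i\le q$ are $1/|I_j|+z^a_i/(p^2\sqrt L)$. Its remaining entry is at least $1/p-(p-1)/p^2>0$. Put

$$
u_i^a=\gamma_j^a+5dp^4L\,\|\pi^{a,j}-e_i\|^2\qquad(i\in I_j).
$$

Then $0\le u^a_i\le R-1$. Any probability vectors $\pi,\pi'$ satisfy the identity of the quadratic scoring rule [3],

$$
\sum_i\pi_i\big(\|\pi'-e_i\|^2-\|\pi-e_i\|^2\big)=\|\pi'-\pi\|^2 .
$$

Consequently

$$
\sum_{i\in I_j}\pi_i^{a,j}(u_i^{a'}-u_i^a)\ge\gamma_j^{a'}-\gamma_j^a+5d\,D_j(a,a')^2.\tag{4.3}
$$

Let $f_1,\dots,f_p,G_1,\dots,G_d,h$ be the coordinate functions of $\mathbb R^{p+d+1}$. For $0\le\xi\le1$, define the point $x(a,\xi)$ by

$$
G_j=\exp\gamma_j^a,\qquad f_i=G_j\,\frac{u_i^a+1-\xi}R\quad(i\in I_j),\qquad h=\frac{2a+\xi}{2M}.
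$$

It depends affinely on $\xi$, so the convex hull $C$ of all these points is a polytope. The inequalities in (A2) hold at each $x(a,\xi)$, hence on $C$. Also $x(0,0)\in S_0$.

Fix $\bar x=x(a,\xi)$ and $t=h(\bar x)$. Put $\lambda_i=\pi_i^{a,j}\exp(-\gamma_j^a)/d$ for $i\in I_j$, so that $\sum_i\lambda_ig_i(\bar x)=1$. Take $v=\phi(\bar x)$ and $\mu=W$. At $x(a',\xi')$, the left side of (2.2) multiplied by $R$ equals

$$
\frac1d\sum_j\exp(\gamma^{a'}_j-\gamma^a_j)\sum_{i\in I_j}\pi^{a,j}_i\big(u_i^{a'}-u_i^a+\xi-\xi'\big)+2(a'-a)+\xi'-\xi .
$$

For $a'=a$ this is zero. For $a'\ne a$ it is nonnegative by (4.3), (4.2) and $|\xi-\xi'|\le1$. The left side of (2.2) is affine, so (2.2) holds on all of $C$. Thus $(\lambda,W)$ is a normalized multiplier. Since $\lambda>0$, *every point $x(a,\xi)$ is a Pareto solution of $(\mathrm{FP})_t$ for $t=(2a+\xi)/(2M)$.*

To prove (ii), let $a<M$ and $0<\xi<1$. The corresponding values of $t$ form a set of measure $1/2$. For any normalized multiplier at $x(a,\xi)$, evaluating (2.2) at $x(a,\xi')$ gives $(\mu-W)(\xi'-\xi)\ge0$ for all $\xi'\in[0,1]$. Hence $\mu=W$.

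To prove (iii), restrict further to $\xi<1/2$. Then

$$
\sigma(x(a,1))=\phi(x(a,\xi))-\frac{(1-\xi)(1-\rho/W)}R\mathbf 1<\phi(x(a,\xi))-\frac1{3R}\mathbf 1 .
$$

To prove (i), let $t\in[0,1]$ and $a=\lceil Mt\rceil$. Then $P_t(x(a,1))<3/(2M)$, so $\sigma(x(a,1))<\phi(x(a,0))$. By compactness, $(\mathrm{UP})_t$ has a Pareto solution $x^*$ with $\sigma(x^*)\le\sigma(x(a,1))$. If $x^*$ belonged to $S_t\subset S_{a/M}$, it would strictly dominate the Pareto solution $x(a,0)$ of $(\mathrm{FP})_{a/M}$. Hence $x^*$ is infeasible. □

It remains to find long admissible sequences. We use Morton's interleaving of binary digits [13], with gaps inserted at every scale. The points $z^a$ obey a one-sided version of the snowflake inequality of [1].

**Lemma 4.2.** *If $L$ is sufficiently large in terms of $p$, there is an admissible sequence with*

$$
M\ge cL\Lambda\quad\text{if } q=0\text{ or }q\ge3,\qquad M\ge cL\Lambda/\ell^{\,d+2}\quad\text{if } q\in\{1,2\}.
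$$

*Proof.* Given positive *gaps* $\eta_0,\dots,\eta_{K-1}$, define $w_s=\eta_s+\sum_{s'<s}w_{s'}$. The *gapped sum* of a binary string $(y_s)$ is $\sum_sy_sw_s$. It is at most $\sum_s2^{K-1-s}\eta_s$. If $s$ is the highest position at which two strings differ, the gapped sum of the string with $y_s=1$ exceeds the other by at least $\eta_s$.

*Step 1: the order and the vectors $\gamma^a$.* Declare each class *slow* or *fast* as follows.

- If $q=0$, all classes are fast.
- If $q\in\{1,2\}$, all classes are slow.
- If $q\ge3$, the singletons are slow and the other classes are fast.

Put $\Gamma=20d$ and $N=\lfloor(L-1)/(\Gamma\ell)\rfloor$. Let $K$ be the largest integer with $\Gamma2^{K+1}\le L-1$. An integer $T$ with $1\le T\le L$ will be chosen below. A *word* consists of the following digits, in this order:

1. a digit $y_j\in\{0,\dots,N-1\}$ for each slow class $j$;
2. for $s=K-1,\dots,0$ in turn, a bit $y_{s,j}$ for each fast class $j$;
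3. a final digit $\tau\in\{0,\dots,T-1\}$.

Number all words $0,\dots,M$ in decreasing lexicographic order. Note that $M<L^{d+1}$.

For a slow class put $\gamma_j=\Gamma\ell\,y_j$. For a fast class let $\gamma_j$ be the gapped sum of $(y_{s,j})_s$ with gaps $\eta_s=\Gamma(s+1)$, which is at most $\Gamma2^{K+1}$. In both cases $0\le\gamma_j\le L-1$.

In Step 3 we choose $T$ and the vectors $z$ so that the following hold.

- **(Z1)** If two words differ only in their final digits $\tau,\tau'$, then $\max_jD_j^2\ge|\tau-\tau'|$.
- **(Z2)** If two words differ in the bit $y_{s,j}$, then $1+D_j^2\ge2^{-12s}T$.

*Step 2: (Z1) and (Z2) imply admissibility.* Let $a'<a$, and consider the first digit at which the two words differ. This digit is larger in word $a'$.

If it is a slow digit $y_j$, then $\gamma_j^{a'}-\gamma_j^a\ge\Gamma\ell$. Hence

$$
\Theta_j\ge\exp(\Gamma\ell)\ge4dL^{d+1}\ge4d(a-a').
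$$

If it is a bit $y_{s,j}$, then $a-a'<2^{d(s+1)}T$ and $\gamma_j^{a'}-\gamma_j^a\ge\Gamma(s+1)$. By (Z2) and $\exp\Gamma\ge4d\,2^{d+12}$,

$$
\Theta_j\ge\exp(\Gamma(s+1))\,2^{-12s}T\ge4d\,2^{d(s+1)}T\ge4d(a-a').
$$

If it is the final digit, then $\gamma^a=\gamma^{a'}$ and $|\tau-\tau'|=a-a'$. By (Z1),

$$
\max_j\Theta_j\ge5d(a-a')-1\ge4d(a-a').
$$

*Step 3: the choice of $T$ and $z$.*

*Case $q=0$.* Take $T=1$. Then (Z1) is vacuous and (Z2) is trivial. Moreover, $M+1=2^{Kd}\ge cL^d=cL\Lambda$.

*Case $q\in\{1,2\}$.* Here (Z2) is vacuous. Let $J$ be the largest integer with $J2^J\le\sqrt L$, and take $T=2^{qJ}\le L$. Write

$$
\tau=\sum_{s<J}\sum_{i\le q}\tau_{s,i}\,2^{qs+i-1},\qquad\tau_{s,i}\in\{0,1\}.
$$

Let $z_i$ be the gapped sum of $(\tau_{s,i})_s$ with gaps $2^{s+1}$. Then $z_i\le J2^J\le\sqrt L$. If the highest bit at which $\tau$ and $\tau'$ differ is $\tau_{s,i}$, then

$$
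|\tau-\tau'|<4^{s+1}\le|z_i-z_i'|^2.
$$

This proves (Z1). The number of words is

$$
M+1=N^dT\ge cL^{d+q/2}/\ell^{\,d+q}\ge cL\Lambda/\ell^{\,d+2}.
$$

*Case $q\ge3$.* Let $J$ be the largest integer with $64^{J+1}\le\sqrt L$, and take $T=4096^J$. Then $cL\le T\le L$. Write

$$
\tau=\sum_{s<J}4096^{J-1-s}\big(\tau_{s,1}+16\tau_{s,2}+256\tau_{s,3}\big),\qquad\tau_{s,i}\in\{0,\dots,15\}.
$$

Set $\tau_{s,i}=0$ if $s\ge J$ or $i>3$, and $y_{s,j}=0$ if $s\ge K$. Each index $i\le q$ lies in a fast class $I_j$, and we put

$$
z_i=\sum_{s\ge0}64^{J-s}\,(4\tau_{s,i}+2y_{s,j}).
$$

The coefficients $4\tau_{s,i}+2y_{s,j}$ are even, are at most $62$, and determine both $\tau_{s,i}$ and $y_{s,j}$. In particular, $z_i<64^{J+1}\le\sqrt L$. If two coefficient sequences differ at position $s$, their first difference is at some $s_0\le s$, and so

$$
|z_i-z_i'|\ge64^{J-s_0}\Big(2-\frac{62}{63}\Big)\ge64^{J-s}.\tag{4.4}
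$$

Every fast class contains an index $i\le q$, and $64^{2(J-s)}=2^{-12s}T$. Thus (4.4) gives (Z2).

If the base-$4096$ expansions of $\tau$ and $\tau'$ first differ at position $s$, then $|\tau-\tau'|<4096^{J-s}$ and $\tau_{s,i}\neq\tau'_{s,i}$ for some $i\le3$. Thus (4.4) also gives (Z1). Finally,

$$
M+1=N^{d_1}2^{K(d-d_1)}T\ge cL^{d+1}/\ell^{\,d_1}=cL\Lambda.
$$

In every case $M\ge(M+1)/2$ for large $L$, which completes the proof. □

**Theorem 4.1.** *For every partition $I_1,\dots,I_d$ of $\{1,\dots,p\}$ and every $\kappa$ sufficiently large in terms of $p$, there is a linear fractional program with one linear inequality, over a polytope in $\mathbb R^{p+d+1}$, that satisfies (A1)–(A3) and has properties (i)–(iii) of Lemma 4.1. Here $R=11dp^4L$ and*

$$
W\ge c\Lambda\quad\text{if } p=d\text{ or }p\ge d+3,\qquad W\ge c\Lambda/\ell^{\,d+2}\quad\text{if } p-d\in\{1,2\}.
$$

*Proof.* Apply Lemma 4.1 to the sequence of Lemma 4.2. □

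## Concluding remarks

Replacing $h$ by $\delta h$ in Theorem 4.1 replaces $[0,1]$ by $[0,\delta]$ and $W$ by $W/\delta$. Hence the parameter in Corollary 3.1 has the optimal order when $p=d$ or $p\ge d+3$, even if the best right-hand side in $[0,\delta]$ may be chosen. The exponent $\min\{d,(p+d)/2-1\}$ is optimal in all cases. We have not determined the correct $\log\log\kappa$ factor when $p-d\in\{1,2\}$, and we make no claim that the factor $m+2k$ in Theorem 3.1 is optimal.

The growth in $\kappa$ comes from the interaction of the objectives, since $\Lambda=1$ for a single ratio. With unrelated denominators, each further ratio costs a factor $\log\kappa$. With one common denominator, the exponents for $p=1,2,3,4,\dots$ are $0,\tfrac12,1,1,\dots$.

The upper bound uses convexity, which [10] does not assume. The lower bound also applies to the locally Lipschitz class of [10]. Its global boundedness hypothesis is met by truncating $f_i$ and $g_i$ away from $C$. The competing point in (iii) lies in $C$, so a further penalty on the distance to $C$ does not help. Thus, on a quarter of the right-hand sides in $[0,1]$, no rule for choosing the parameter can reduce the total loss $\beta+3\varepsilon$ of [10, Proposition 3.1] below $(3R)^{-1}\mathbf 1$ unless it takes $\rho>W/3$. This holds although the constraints are linear and Slater's condition is satisfied for every $t>0$.
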